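\documentclass[12pt, letterpaper]{article}
\usepackage{amsmath, amsfonts, amsthm, amssymb, fullpage}
\usepackage[authoryear, round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\step}[1]{\vspace{0.4cm}\noindent\textit{#1}:}

\title{Far-Tail Asymptotics of the Rate Function for Boundary Functionals of Obliquely Reflecting Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how the direction of reflection affects the far tail of the large deviations rate function for a boundary functional of a smooth nondegenerate diffusion in a smooth bounded domain. Analytically, this is a question about the principal eigenvalue of a non-self-adjoint Robin problem with a large parameter. We show that the tail is quadratic, with a variance constant given by a minimal Lipschitz problem. When the boundary term is the local time, we reduce the next term to an eigenvalue problem on the boundary, whose drift is the tangential part of the reflection field. The reduction holds for every smooth reflection field in dimensions two to four, and under a Sard-type condition in higher dimensions. If the tangential flow has a hyperbolic chain recurrent set, the maximal curvature familiar from normal reflection is replaced by a topological pressure. For Brownian motion in a simply connected planar domain, reflected at a constant nonzero angle, the second term depends only on the perimeter.
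\end{abstract}

\section{Introduction}

In models built from reflecting diffusions, the pushing at the boundary records losses, idleness, or injected capital, and its direction is often oblique. Consider a diffusion on a compact domain $S\subset\mathbb{R}^d$ and an associated additive functional,
\[
dX(t)=\mu(X(t))dt+\sigma(X(t))dB(t)+\gamma(X(t))dL(t),
\]
\[
A(t)=\int_0^t f(X(s))ds+\int_0^t r(X(s))dL(s),
\]
where the local time $L$ grows only on $\partial S$, and $r\geq0$. \citet{GW} proved that $t^{-1}\log E_x e^{\theta A(t)}\to\psi(\theta)$ whenever there is a positive $h_\theta\in C^2(S)$ with
\begin{equation}\label{eig}
(\cL+\theta f)h_\theta=\psi(\theta)h_\theta\ \text{ on } S,\qquad \gamma h_\theta+\theta r h_\theta=0\ \text{ on }\partial S .
\end{equation}
Here $\cL$ is the generator of $X$, and $\gamma h$ is the derivative of $h$ along $\gamma$. The rate function of $A(t)/t$ is $I(y)=\sup_\theta[\theta y-\psi(\theta)]$.

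Closed forms for $I$ are rare when $d\geq2$. Near the mean $\alpha$, one can use the parabola $(y-\alpha)^2/(2\eta^2)$ supplied by the central limit theorem. Our question is whether a second parabola takes over as $y\to\infty$, and how it depends on $\gamma$. The question is specific to boundary functionals, since $I(y)=\infty$ for $y>\max f$ when $r\equiv 0$. It has two parts.

\step{The Far-Tail Variance} Find $\eta_\infty$ such that, as $y\to\infty$,
\begin{equation}\label{first}
I(y)\sim \frac{y^2}{2\eta_\infty^2}.
\end{equation}

\step{The Far-Tail Mean} Find $\alpha_\infty$, when it exists, such that
\begin{equation}\label{second}
I(y)=\frac{(y-\alpha_\infty)^2}{2\eta_\infty^2}+o(y).
\end{equation}

\vspace{0.2cm}
For Brownian motion with normal reflection and $f=0$, problem \eqref{eig} concerns the Robin Laplacian, and the answers follow from spectral theory. On a smooth domain $\eta_\infty=\max r$; see \citet{LOS} and \citet{LP}. If $r\equiv1$, then $\alpha_\infty=\frac12\max\kappa$, where $\kappa$ is the sum of the principal curvatures. For this, see \citet{P13} and \citet{EMP} in the plane, and \citet{PP} in general. The last paper is the closest to ours. It approximates $\psi(\theta)-\theta^2/2$, with a bounded error, by the top eigenvalue of a Schr\"odinger operator on $\partial S$. These results rest on the min-max principle, which is lost under oblique reflection. On the probabilistic side, \citet{FKZ} treat the local time on an interval, and \citet{Greb} studies its distribution under normal reflection.

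To describe our answers, suppose that the data are smooth and the diffusion is nondegenerate. Measure lengths in the metric $(\sigma\sigma^T)^{-1}$, let $\rho$ be the distance to $\partial S$, and scale $\gamma$ so that $\gamma=\nabla\rho+\tau$ with $\tau$ tangent to $\partial S$. For $r\not\equiv0$, we prove \eqref{first} with
\begin{equation}\label{etainf}
\eta_\infty=\inf\Big\{\max_S|\nabla u|:\ u\in C^\infty(S),\ \gamma u\geq r\text{ on }\partial S\Big\}.
\end{equation}
This is an $L^\infty$ counterpart of the central limit constant of \citet{GW}, which is the stationary $L^2$ norm of $\nabla u$ for a certain $u$ with $\gamma u=r$. Formula \eqref{etainf} is what one expects from vanishing viscosity and the weak KAM theory of \citet{Ishii}; compare \citet{PRR} for Neumann problems with large drift. We give a direct proof.

Our main result concerns the next term when $r\equiv1$. Let $\lambda(\eps)$ be the principal eigenvalue of $\frac\eps2\Delta_{\partial S}+\tau+V$ on $\partial S$, where $V=f-\cL\rho$. For standard Brownian motion, $V=f+\kappa/2$. We prove that
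\begin{equation}\label{main}
\psi(\theta)=\frac{\theta^2}{2}+\theta\lambda(1/\theta)+o(\theta)
\end{equation}
for every $\tau$ when $d\leq4$. For $d\geq5$, the lower bound in \eqref{main} still holds for every $\tau$, while our upper bound needs a Sard-type condition (A2 below). This condition is met by divergence-free fields and by fields with a hyperbolic chain recurrent set. For the latter, \eqref{main} and a theorem of \citet{Kifer} identify $\alpha_\infty$ as a topological pressure, in which curvature competes with the entropy and the instability of the flow of $\tau$.

The difficulty in \eqref{main} is that the boundary eigenfunction can have a logarithmic gradient of order $\theta$. At that size, the boundary operator no longer approximates \eqref{eig} even to leading order. We therefore replace the eigenfunction by a resolvent, and show that the resolvent is subexponential in $\theta$.

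Section 2 derives a basic inequality in a collar of the boundary. Sections 3 and 4 use it to obtain \eqref{etainf} and \eqref{main}. Section 5 verifies A2 in the cases just listed and computes $\alpha_\infty$. Section 6 contains a full expansion and two examples in the plane.

\section{The Eigenvalue Problem Near the Boundary}

The following assumption is in force throughout.

\vspace{0.4cm}\noindent
A1: $S$ is the closure of a bounded connected open subset of $\mathbb{R}^d$, $d\geq2$, with $C^\infty$ boundary $M=\partial S$. The data $\mu,\sigma,f,\gamma,r$ are $C^\infty$, the matrix $\sigma\sigma^T$ is positive definite on $S$, and $\gamma$ points strictly into $S$. Also, $r\geq0$ and $r\not\equiv0$.

\vspace{0.4cm}
Under A1 the process $X$ exists \citep{LS}. Problem \eqref{eig} has exactly one eigenvalue with a positive eigenfunction; this eigenvalue is simple and $h_\theta$ is smooth \citep{Amann}. Hence $\psi$ is analytic. By Theorem 3.1 of \citet{GW} (add a constant to $f$ if necessary), it is also convex, and the G\"artner--Ellis theorem gives the large deviations principle with rate function $I$.

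We write $\nabla$ and $|\cdot|$ for the gradient and norm of the metric $g=(\sigma\sigma^T)^{-1}$, so that $\cL$ is half the Laplace--Beltrami operator plus a vector field. Vector fields act on functions by differentiation. Multiplying $\gamma$ and $r$ by the same positive function changes neither $X$ nor $A$, so we normalize $\gamma\rho=1$. Then $\gamma=\nabla\rho+\tau$, with $\tau$ tangent to $M$. The intrinsic gradient, covariant derivatives and Laplacian of $M$ are denoted by $D$, $D^j$ and $\Delta_M$. Constants $C$ may change from line to line, but never depend on $\theta$ or on the small parameter $\eps$. We fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[\frac34,\infty)$.

Let $\varphi_t$ be the flow of $\tau$. For smooth $b$ on $M$, an integration by parts gives
\begin{equation}\label{cob}
b^{(t)}:=\frac1t\int_0^t b\circ\varphi_s\,ds=b+\tau w,\qquad\text{where } w=\int_0^t\Big(1-\frac st\Big)b\circ\varphi_s\,ds .
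\end{equation}

For $y\geq\psi'(0)$, the supremum defining $I(y)$ can be restricted to $\theta\geq0$. A bound $\psi(\theta)\leq a\theta^2/2+b\theta+C$ on $[0,\infty)$, with $a>0$, thus gives $I(y)\geq (y-b)^2/(2a)-C$ for large $y$. The same is true with both inequalities reversed. Consequently \eqref{first} follows from $\psi(\theta)\sim\eta_\infty^2\theta^2/2$, and \eqref{second} follows from $\psi(\theta)=\eta_\infty^2\theta^2/2+\alpha_\infty\theta+o(\theta)$.

\step{Comparison} Let $h\in C^2(S)$ and $c\in\mathbb{R}$. Then
\begin{align}
&h>0,\quad (\cL+\theta f-c)h\leq0,\quad \gamma h+\theta rh\leq0 &&\Longrightarrow\quad \psi(\theta)\leq c,\label{super}\\
&\max h>0,\quad (\cL+\theta f-c)h\geq0,\quad \gamma h+\theta rh\geq0 &&\Longrightarrow\quad \psi(\theta)\geq c.\label{sub}
\end{align}
Indeed, in \eqref{sub} the ratio $w=h/h_\theta$ satisfies $\cL w+\langle\nabla\log h_\theta,\nabla w\rangle\geq(c-\psi(\theta))w$ and $\gamma w\geq0$. If $c>\psi(\theta)$, its positive maximum cannot be attained in the interior, and Hopf's lemma rules out the boundary. For \eqref{super}, consider the minimum instead. We will use \eqref{super} with $h=e^F$, for which it reads
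\begin{equation}\label{logsuper}
\gamma F+\theta r\leq0\quad\Longrightarrow\quad\psi(\theta)\leq\max_S\cQ F,\qquad \cQ F:=\cL F+\tfrac12|\nabla F|^2+\theta f .
\end{equation}

\step{Averaging across a collar} Fix $\rho_0>0$ so small that normal coordinates identify $\{\rho\leq\rho_0\}$ with $M\times[0,\rho_0]$. There $g=d\rho^2+g_\rho$, and the norm $|\cdot|_\rho$ of $g_\rho$ is within a factor $1+C\rho$ of the norm of $M$. Moreover,
\begin{equation}\label{split}
\cL=\tfrac12\partial_\rho^2+(\cL\rho)\partial_\rho+\cL_\rho,\qquad \cL_\rho=\tfrac12\Delta_M+Z+\rho\mathcal{P}_\rho,
\end{equation}
where $Z$ is a vector field on $M$ and $\mathcal{P}_\rho$ is a smooth family of second order operators on $M$ that annihilate constants. For any $\eps>0$ and any smooth $\Psi$ on the collar,
\begin{equation}\label{tilt}
\eps\cQ(\Psi-\rho/\eps)=\frac1{2\eps}+\eps\cL\Psi+\frac\eps2|\nabla\Psi|^2-\partial_\rho\Psi+\eps\theta f-\cL\rho .
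\end{equation}
For small $\eps$, consider the probability density
\[
m(\rho)=\frac2\eps\Big(1-\frac{\rho}{\rho_0}\Big)^{2\rho_0/\eps-1},\qquad 0\leq\rho\leq\rho_0 .
\]
It satisfies $\int\rho^2m\,d\rho\leq C\eps^2$ and $\int_\rho^{\rho_0}m\leq\eps m(\rho)/2$. Integrating by parts,
\[
\int\Big[\frac\eps2\partial_\rho^2\Psi-\partial_\rho\Psi+\eps(\cL\rho)\partial_\rho\Psi\Big]m\,d\rho
=-\partial_\rho\Psi\big|_{\rho=0}-\int e\,\partial_\rho\Psi\,m\,d\rho,
\]
where $e=(\eps/2-\rho)/(\rho_0-\rho)-\eps\cL\rho$. We have $\int e^2m\,d\rho\leq C\eps^2$ and $|e\,\partial_\rho\Psi|\leq\frac\eps4(\partial_\rho\Psi)^2+e^2/\eps$.

Now take $\Psi=\log h_\theta+\rho/\eps$, and write $\Psi_\rho=\Psi(\cdot,\rho)$. The left side of \eqref{tilt} is $\eps\psi(\theta)$, and the boundary condition says that $-\partial_\rho\Psi=\tau\Psi_0+\theta r-1/\eps$ on $M$. Averaging \eqref{tilt} against $m$ gives, at each point of $M$,
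\begin{equation}\label{avg}
\begin{split}
\eps\psi(\theta)+\frac1{2\eps}\geq{}&\theta r+\tau\Psi_0-C\eps\\
&+\int\Big[\eps\cL_\rho\Psi_\rho+\frac\eps2|D\Psi_\rho|_\rho^2+\frac\eps4(\partial_\rho\Psi)^2+\eps\theta f-\cL\rho\Big]m\,d\rho .
\end{split}
\end{equation}
Here $|D\Psi_\rho|_\rho$ is the $g_\rho$-norm of the differential of $\Psi_\rho$. The lower bounds in Sections 3 and 4 both come from \eqref{avg}.

\section{The Far-Tail Variance}

Call $u\in C^\infty(S)$ admissible if $\gamma u\geq r$. Taking $F=-\theta u$ in \eqref{logsuper} gives $\psi(\theta)\leq\frac12\theta^2\max|\nabla u|^2+C\theta$. Hence
\begin{equation}\label{up1}
\limsup_{\theta\to\infty}2\psi(\theta)/\theta^2\leq\eta_\infty^2 .
\end{equation}
For the opposite inequality we need to relax the problem \eqref{etainf}.

\step{A relaxed problem} We claim that $\eta_\infty\leq c$ whenever some Lipschitz $u$ satisfies
\begin{equation}\label{relax}
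|\nabla u|\leq c\ \text{ a.e. on }S,\qquad |Du|^2+(r-\tau u)_+^2\leq c^2\ \text{ a.e. on }M .
\end{equation}
Fix $c'>c$. Compose $u$ with the map that replaces $\rho$ by $\rho_0(\rho-\delta)_+/(\rho_0-\delta)$ in the collar. This keeps the boundary values, makes $u$ independent of $\rho$ near $M$, and multiplies the gradient bound by $1+O(\delta)$. Next mollify in charts, using product charts near $M$, and patch with a partition of unity. Both constraints in \eqref{relax} are convex in the gradient and continuous in the base point. We therefore obtain a smooth $w$ that satisfies them strictly, with $c'$ in place of $c$.

The function $q=(c'^2-|Dw|^2)^{1/2}$ is smooth on $M$, and $q\geq r-\tau w$. Thus
\[
w+\delta\,\chi(\rho/\rho_0)\,(1-e^{-\rho/\delta})\,\big(q-\partial_\rho w|_M\big)
\]
is admissible for every $\delta>0$. Let $\delta\to0$. Where $\rho\leq\sqrt\delta$, its gradient is within $o(1)$ of a convex combination of the boundary vectors $(Dw,\partial_\rho w)$ and $(Dw,q)$, which have length at most $c'$. Elsewhere the gradient is within $o(1)$ of $\nabla w$. So $\eta_\infty\leq c'$, and the claim follows.

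\step{The lower bound} Taking $h=1$ in \eqref{sub} shows that $\psi(\theta)\geq\theta\min f$ for $\theta\geq0$. Hence $\liminf2\psi(\theta)/\theta^2=c^2$ for some finite $c\geq0$. We work along a sequence that attains this limit. Put $u_\theta=-\theta^{-1}\log h_\theta$, normalized to have mean zero. Then
\begin{equation}\label{hj}
\tfrac12|\nabla u_\theta|^2=\psi(\theta)/\theta^2+\theta^{-1}(\cL u_\theta-f),\qquad \partial_\rho u_\theta=r-\tau u_\theta\ \text{ on } M .
\end{equation}
The divergence theorem on $S$ and on $M$, together with the trace and Poincar\'e inequalities, gives $|\int_S\cL u_\theta|\leq C(1+\|\nabla u_\theta\|_{L^2})$. Integrating \eqref{hj} then shows that $u_\theta$ is bounded in $H^1(S)$. Along a subsequence, $u_\theta\to u$ weakly in $H^1(S)$ and the traces converge in $L^2(M)$. Testing \eqref{hj} against nonnegative functions supported in the interior, and using weak lower semicontinuity, we get $|\nabla u|\leq c$ a.e. In particular $u$ is Lipschitz.

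Fix $a>0$, take $\eps=1/(a\theta)$ in \eqref{avg}, and multiply by $a/\theta$. The result is
\begin{equation}\label{avg1}
\frac{\psi(\theta)}{\theta^2}+\frac{a^2}2\geq a(r-\tau u_\theta)+\int\Big[\frac12|Du_\theta(\cdot,\rho)|_\rho^2-\frac1\theta\cL_\rho u_\theta(\cdot,\rho)\Big]m\,d\rho-\frac{C}{\theta}.
\end{equation}
The $H^1$ bound implies $\|u_\theta(\cdot,\rho)-u_\theta(\cdot,0)\|_{L^2(M)}\leq C\sqrt\rho$. Therefore the $\cL_\rho$ term tends to zero as a distribution on $M$, and $\bar u_\theta=\int u_\theta(\cdot,\rho)m\,d\rho$ tends to $u|_M$ in $L^2(M)$. By Cauchy--Schwarz,
\[
|D\bar u_\theta|^2\leq(1+C\eps)\int|Du_\theta(\cdot,\rho)|_\rho^2\,m\,d\rho .
\]
Integrating \eqref{avg1} over $M$ thus bounds $\bar u_\theta$ in $H^1(M)$. Testing \eqref{avg1} against nonnegative smooth functions and passing to the limit, we obtain
\[
c^2\geq 2a(r-\tau u)-a^2+|Du|^2\quad\text{a.e. on }M .
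\]
The supremum over rational $a>0$ gives the second inequality in \eqref{relax}. Hence $\eta_\infty\leq c$, which complements \eqref{up1}.

\step{Comparison with normal reflection} Let $r^*=\max r$. Since $r\leq|\gamma||\nabla u|$ for admissible $u$, we have $\eta_\infty\geq\max(r/|\gamma|)$. The choice $u=0$ in \eqref{relax} gives $\eta_\infty\leq r^*$.

Suppose that $\{r=r^*\}$ contains a full orbit of $\tau$. It then carries an invariant probability measure $\nu$. For admissible $u$,
\[
r^*\leq\int(\partial_\rho u+\tau u)\,d\nu=\int\partial_\rho u\,d\nu\leq\max|\nabla u|,
\]
so that $\eta_\infty=r^*$. If there is no such orbit, compactness gives a $t$ for which $\{r=r^*\}$ contains no orbit segment of duration $t$. Then $r^{(t)}\leq r^*-\delta$ for some $\delta>0$. Take $w$ from \eqref{cob} with $b=r$, extend it smoothly to $S$, and set $u=-sw$ for small $s>0$. Now $r-\tau u=(1-s)r+sr^{(t)}\leq r^*-s\delta$, while $|\nabla u|\leq Cs$. So \eqref{relax} holds with some $c<r^*$. We have proved the following.

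\begin{theorem}\label{T1}
Under A1, with $\eta_\infty$ defined by \eqref{etainf},
\[
\psi(\theta)\sim\eta_\infty^2\theta^2/2\quad\text{as }\theta\to\infty,\qquad I(y)\sim y^2/(2\eta_\infty^2)\quad\text{as }y\to\infty .
\]
Moreover, $0<\max(r/|\gamma|)\leq\eta_\infty\leq\max r$. The equality $\eta_\infty=\max r$ holds if and only if the set on which $r$ is maximal contains a full orbit of $\tau$ (possibly a zero of $\tau$).
\end{theorem}

\section{Reduction to an Eigenvalue Problem on the Boundary}

In this section and the next, $r\equiv1$, so that $\eta_\infty=1$. We set $\eps=1/\theta$ and $V=(f-\cL\rho)|_M$, and define
\[
\mathcal{B}=\frac\eps2\Delta_M+\tau+V,\qquad \cH\Phi=e^{-\Phi}\mathcal{B}e^{\Phi}=\frac\eps2\Delta_M\Phi+\frac\eps2|D\Phi|^2+\tau\Phi+V .
\]
Let $\lambda=\lambda(\eps)$ be the largest of the principal eigenvalues of $\mathcal{B}$ on the components of $M$. By the maximum principle,
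\begin{equation}\label{minmax}
\min\cH\Phi\leq\lambda\leq\max\cH\Phi
\end{equation}
for every smooth $\Phi$. In particular, $\min V\leq\lambda\leq\max V$. We will turn $h_\theta$ into a supersolution for $\mathcal{B}$, and then turn a supersolution for $\mathcal{B}$ into one for \eqref{eig}. Both steps use smoothing at the scale
\[
\zeta=\eps^{2/3},
\]
which lies between the width $\eps$ of the boundary layer and the diffusive scale $\sqrt\eps$ of $\mathcal{B}$.

\step{The smoothing operator} Let $\Pi$ be the Euclidean nearest point projection onto $M$. Let $J$ be the probability density on the unit ball of $\mathbb{R}^d$ proportional to $\exp(-1/(1-\|z\|^2))$. For a function $w$ on $M$ and $x\in M$, put
\[
Tw(x)=\int w(\Pi(x-\zeta z))J(z)\,dz,\qquad \langle w\rangle=(T|w|^2)^{1/2}.
\]
We need the following versions of Friedrichs' commutator estimates. They hold pointwise for smooth $w$, for $0\leq j\leq3$, and for any smooth second order operator $\mathcal{P}$ on $M$ with $\mathcal{P}1=0$:
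\begin{gather}
|D^jTw|\leq C\zeta^{-j}\langle w\rangle,\qquad |D^{j+1}Tw|\leq C\zeta^{-j}\langle Dw\rangle,\qquad |DTw|\leq(1+C\zeta)\langle Dw\rangle,\label{m1}\\
|\tau Tw-T\tau w|\leq C\min\big(\langle w\rangle,\zeta\langle Dw\rangle\big),\qquad |\mathcal{P}Tw-T\mathcal{P}w|\leq C\langle Dw\rangle,\label{m2}\\
|D^jTw|\leq C\eps^{-1/6}\zeta^{-j}\,Tw\qquad\text{if }1\leq w\leq1/\eps .\label{m3}
\end{gather}
To prove them, note that $Tw$ is the restriction to $M$ of a Euclidean convolution of $\hat w=w\circ\Pi$, and that each derivative of $J$ is bounded by $CJ^{5/6}$. Placing up to $j$ derivatives on $J$ and applying Cauchy--Schwarz gives the first two bounds in \eqref{m1}. The third holds because the map $x\mapsto\Pi(x-\zeta z)$ of $M$ has differential of norm at most $1+C\zeta$. For \eqref{m3}, use $\hat wJ^{5/6}\leq\eps^{-1/6}(\hat wJ)^{5/6}$, H\"older's inequality, and $Tw\geq1$.

For \eqref{m2}, extend the operator to a tubular neighborhood of $M$ by letting it act on the factor $M$. In Euclidean coordinates, the commutator is then a sum of terms
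\[
\int\big(a(x)-a(x-\zeta z)\big)(\partial^k\hat w)(x-\zeta z)J(z)\,dz,
\]
with $a$ smooth and $\partial^k$ a derivative of order one or two. The first factor is $O(\zeta)$. Estimating directly, or after one integration by parts in $z$, gives \eqref{m2}. The constant is uniform over the family $\cL_\rho$.

\step{The lower bound} Let $\Lambda=\eps\psi(\theta)-1/(2\eps)$ and $\Psi=\log h_\theta+\rho/\eps$. Inequality \eqref{avg} becomes
\begin{equation}\label{avg2}
\Lambda\geq\tau\Psi_0+V+\int\Big[\eps\cL_\rho\Psi_\rho+\frac\eps2|D\Psi_\rho|_\rho^2+\frac\eps4(\partial_\rho\Psi)^2\Big]m\,d\rho-C\eps .
\end{equation}
Define the following functions on $M$, with $G,N\geq0$:
\[
G^2=T\!\int|D\Psi_\rho|_\rho^2\,m\,d\rho,\qquad N^2=T\!\int(\partial_\rho\Psi)^2m\,d\rho,\qquad \bar\Psi=\int\Psi_\rho\,m\,d\rho,\qquad R=\bar\Psi-\Psi_0 .
\]
The tail bound on $m$ gives $|R|\leq\frac\eps2\int|\partial_\rho\Psi|m\,d\rho$. The inequalities of Cauchy--Schwarz and Minkowski then yield
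\[
\langle R\rangle\leq\eps N,\qquad \langle D\bar\Psi\rangle\leq\int\langle D\Psi_\rho\rangle m\,d\rho\leq(1+C\eps)G,\qquad\int\rho\,\langle D\Psi_\rho\rangle m\,d\rho\leq C\eps G .
\]
By \eqref{split}, \eqref{m1} and \eqref{m2}, we also have
\[
\big|T\cL_\rho\Psi_\rho-\tfrac12\Delta_MT\Psi_\rho\big|\leq C(1+\rho/\zeta)\langle D\Psi_\rho\rangle .
\]
Set $\Phi=T\Psi_0=T\bar\Psi-TR$. Estimating $\bar\Psi$ through $\langle D\bar\Psi\rangle$ and $R$ through $\langle R\rangle$, we find
\begin{align*}
\Big|\eps T\!\int\cL_\rho\Psi_\rho\,m\,d\rho-\frac\eps2\Delta_M\Phi\Big|&\leq C\eps G+C\eps^2\zeta^{-2}N,\\
|T\tau\Psi_0-\tau\Phi|&\leq C\zeta G+C\eps N,\\
|D\Phi|&\leq(1+C\zeta)G+C\eps\zeta^{-1}N .
\end{align*}
Let $Y=(G^2+N^2/2)^{1/2}$, and note that $\eps^2\zeta^{-2}=\zeta$. The last bound and Cauchy--Schwarz give $|D\Phi|^2\leq(1+C\zeta)Y^2$. Applying $T$ to \eqref{avg2} and using the first two bounds, we get
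\[
\Lambda\geq\frac\eps2\Delta_M\Phi+\tau\Phi+V+\frac\eps2Y^2-C\zeta(1+Y).
\]
Since $\zeta Y\leq\eps^{1/6}(1+\eps Y^2)$, there is a number $a=1-O(\eps^{1/6})$ for which
\[
\Lambda\geq\frac\eps2\Delta_M\Phi+\frac{a\eps}2|D\Phi|^2+\tau\Phi+V-C\eps^{1/6}.
\]
Multiplying by $a$ gives $\cH(a\Phi)\leq a\Lambda+C\eps^{1/6}$. From \eqref{minmax} and the boundedness of $\lambda$, we conclude that
\begin{equation}\label{low2}
\Lambda\geq\lambda-C\eps^{1/6}.
\end{equation}

The upper bound uses one further assumption. Let $K$ be the closure of the union of the supports of all $\varphi$-invariant probability measures on $M$.

\vspace{0.4cm}\noindent
A2: If $\phi$ is Lipschitz on $M$ and $\frac12|D\phi|^2+\tau\phi\leq0$ a.e., then $\phi(K)$ has Lebesgue measure zero.

\step{A gradient estimate} Suppose that $\Phi$ is smooth on a component of $M$ and solves $\cH\Phi=c-ke^{-\Phi}$ there, with $k\in\{0,1\}$ and with the constant $c$ in a fixed bounded set. We claim that
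\begin{equation}\label{bern}
\eps|D\Phi|^2\leq C(1+\osc\Phi),
\end{equation}
where $\osc=\max-\min$. The argument is Bernstein's. Put $z=|D\Phi|^2$ and $\mathcal{A}=\frac\eps2\Delta_M+\eps\langle D\Phi,D\,\cdot\,\rangle+\tau$. Differentiating the equation and using Bochner's formula, we obtain a constant $C_1>0$ with
\[
\mathcal{A}z\geq2ke^{-\Phi}z-C_1(1+z),\qquad \mathcal{A}\Phi=\frac\eps2z+c-V-ke^{-\Phi}.
\]
At a maximum point of $\eps z+4C_1\Phi$, therefore,
\[
0\geq2ke^{-\Phi}(\eps z-2C_1)+C_1\eps z-C .
\]
So $\eps z\leq C$ at that point, and \eqref{bern} follows.

\step{The resolvent is subexponential} Assume A2 and fix $\delta\in(0,1)$. Since $\lambda+\delta$ exceeds the principal eigenvalue on each component, $\lambda+\delta-\mathcal{B}$ has a positivity preserving inverse. Let $v=(\lambda+\delta-\mathcal{B})^{-1}1$. We claim that
\begin{equation}\label{flat}
\eps\big(|\log v|+|D\log v|\big)\to0\quad\text{uniformly on $M$ as }\eps\to0 .
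\end{equation}
Evaluating the equation for $v$ at a minimum point gives $v\geq1/C$. Also $\cH\log v=\lambda+\delta-1/v$, so \eqref{bern} applies to $\log v$. It thus suffices to show that every sequence $\eps\to0$ has a subsequence along which $\limsup\eps\log\max v\leq0$.

On each component of $M$, let $\exp(\phi_\eps/\eps)$ be the principal eigenfunction of $\mathcal{B}$ with maximum $1$, and let $\tilde\lambda\leq\lambda$ be its eigenvalue. The oscillation of $\phi_\eps$ is at most $C\max|D\phi_\eps|$, so \eqref{bern} gives $|D\phi_\eps|\leq C$. Pass to a subsequence along which $\phi_\eps\to\phi$ uniformly. We have
\[
\frac\eps2\Delta_M\phi_\eps+\frac12|D\phi_\eps|^2+\tau\phi_\eps=\eps(\tilde\lambda-V),
\]
and weak lower semicontinuity gives $\frac12|D\phi|^2+\tau\phi\leq0$ a.e. By A2, the compact set $\phi(K)$ is null.

Given $a>0$, we can therefore choose a smooth $\Gamma:\mathbb{R}\to[0,a]$ with $0\leq\Gamma'\leq1$ and with $\Gamma'=1$ on a neighborhood of $\phi(K)$. For $\Phi_1=\Gamma(\phi_\eps)/\eps$, the chain rule gives
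\[
\cH\Phi_1=\Gamma'\tilde\lambda+(1-\Gamma')V+\Big(\frac{\Gamma''}2-\frac{\Gamma'(1-\Gamma')}{2\eps}\Big)|D\phi_\eps|^2 .
\]
For small $\eps$, the right side equals $\tilde\lambda$ on a fixed neighborhood of $K$, and it is bounded above on $M$ uniformly in $\eps$. Hence $\cH\Phi_1\leq\lambda+b$, where $b\geq0$ is smooth, vanishes on $K$, and does not depend on $\eps$.

Every invariant measure gives $b$ integral zero. Limits of long orbit averages are invariant measures, so $b^{(t)}\to0$ uniformly as $t\to\infty$. By \eqref{cob}, there is a smooth $w$ with $b+\tau w\leq\delta/8$. Choose $s\in(0,1)$ with $s\osc V\leq\delta/8$, and put $\Phi_2=(1-s)(\Phi_1+w)$. Since $\cH$ is convex,
\[
\cH\Phi_2\leq(1-s)\cH\Phi_1+s\cH\Big(\frac{1-s}{s}w\Big)\leq(1-s)(\lambda+b+\tau w)+sV+O(\eps)\leq\lambda+\frac\delta2
\]
for small $\eps$. Consequently $(\lambda+\delta-\mathcal{B})e^{\Phi_2-\min\Phi_2}\geq\delta/2$, which gives $v\leq(2/\delta)e^{\osc\Phi_2}$. Thus $\limsup\eps\log\max v\leq a$. As $a$ is arbitrary, \eqref{flat} is proved.

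\step{The upper bound} We keep $\delta$ fixed. All $o(\cdot)$ terms below are uniform in space as $\eps\to0$. The function $\Phi_*=(1+\delta)^{-1}\log v$ satisfies
\begin{equation}\label{strict}
\cH\Phi_*+\frac{\delta\eps}2|D\Phi_*|^2=\frac{\cH\log v+\delta V}{1+\delta}\leq\lambda+\delta(1+\osc V).
\end{equation}
We now set
\[
\Phi=T\Phi_*,\qquad \cE=T(1+\eps|D\Phi_*|^2),\qquad \lambda'=\lambda+\delta(2+\osc V).
\]
By \eqref{flat} and \eqref{m1},
\begin{equation}\label{Phib}
\cE\geq1,\qquad \eps\cE=o(1),\qquad\eps\Phi=o(1),\qquad |D^{j+1}\Phi|\leq C\zeta^{-j}(\cE/\eps)^{1/2}\quad(0\leq j\leq3).
\end{equation}
Apply $T$ to \eqref{strict}. By \eqref{m2}, the commutators contribute $O(\zeta(\cE/\eps)^{1/2})=o(\cE)$. By \eqref{m1}, $\eps|D\Phi|^2\leq(1+C\zeta)(\cE-1)$. It follows that $\cH\Phi+\frac\delta2\cE\leq\lambda'+o(\cE)$. Hence the function
\begin{equation}\label{q}
q=\frac\eps2\Delta_M\Phi+\frac\eps2|D\Phi|^2+V+\frac\delta4\cE-\lambda'
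\end{equation}
satisfies $q+\tau\Phi\leq-\delta/8$ for small $\eps$. From \eqref{Phib} and \eqref{m3},
\[
|q|\leq C(\cE+\eps^{-1/6}\cE^{1/2}),\qquad |D^jq|\leq C\eps^{-1/6}\zeta^{-j}\cE\quad(j=1,2).
\]
With $\ell=3\eps\log(1/\eps)$, these bounds imply
\begin{equation}\label{qb}
\eps q=o(1),\qquad \eps q^2=o(\cE),\qquad \ell|Dq|=o(\cE),\qquad \eps\ell|D^2q|=o(\cE).
\end{equation}

Extend $\Phi$, $q$ and $\cE$ to the collar so that they do not depend on $\rho$. Our test function for \eqref{logsuper} is
\[
F=\chi(\rho/\rho_0)\Big[\omega(\rho)+\Phi+\rho\,\chi\big(\rho/(2\ell)\big)\,q\Big],\qquad \omega(\rho)=\log(e^{-\rho/\eps}+\eps^2),
\]
with $F=0$ outside the collar. Writing $p=(1+\eps^2e^{\rho/\eps})^{-1}$, we have $\omega'=-p/\eps$ and $\omega''+\omega'^2=p/\eps^2$. On $M$,
\[
\gamma F+\theta=\frac{1-p(0)}{\eps}+q+\tau\Phi\leq\eps-\frac\delta8<0 .
\]

Where $\rho\leq\ell$, we have $F=\omega+\Phi+\rho q$. By \eqref{split},
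\[
\eps\cQ F=p\Big(\frac1{2\eps}-q-\cL\rho\Big)+f+\frac\eps2q^2+\eps q\,\cL\rho+\eps\cL_\rho(\Phi+\rho q)+\frac\eps2|D\Phi+\rho Dq|_\rho^2 .
\]
By \eqref{Phib}, \eqref{qb} and $\ell\leq\zeta$, the last four terms sum to $\frac\eps2\Delta_M\Phi+\frac\eps2|D\Phi|^2+o(\cE)$. The factor multiplying $p$ is positive, and $p\leq1$. Since $f-\cL\rho=V+o(1)$ in this region, \eqref{q} gives
\[
\eps\cQ F\leq\frac1{2\eps}+\lambda'-\frac\delta4\cE+o(\cE)\leq\frac1{2\eps}+\lambda' .
\]

Where $\rho\geq\ell$, we have $p\leq\eps$. Thus $|\omega|\leq2\log(1/\eps)$, $|\omega'|\leq1$ and $|\omega''|\leq1/\eps$. By \eqref{Phib} and \eqref{qb},
\[
|\Phi|+|D\Phi|+|q|+\ell|Dq|=o(\eps^{-1}),\qquad |D^2\Phi|+|q|/\ell+|Dq|+\ell|D^2q|=o(\eps^{-2}).
\]
Hence $|\nabla F|=o(\theta)$ and $\cL F=o(\theta^2)$, so that $\cQ F=o(\theta^2)$ in this region.

It now follows from \eqref{logsuper} that $\psi(\theta)\leq\theta^2/2+\theta\lambda'$ for large $\theta$. Since $\delta$ is arbitrary, this and \eqref{low2} establish our main result.

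\begin{theorem}\label{T2}
Suppose that A1 holds and $r\equiv1$. Then, for all large $\theta$,
\[
\psi(\theta)\geq\frac{\theta^2}2+\theta\lambda(1/\theta)-C\theta^{5/6}.
\]
If A2 also holds, then $\psi(\theta)=\theta^2/2+\theta\lambda(1/\theta)+o(\theta)$ as $\theta\to\infty$.
\end{theorem}

\section{The Far-Tail Mean and the Boundary Flow}

We first look at when A2 holds. Let $\phi$ be as in A2. Since $\tau\phi\leq0$ a.e., Fubini's theorem and continuity show that $\phi$ is nonincreasing along every orbit. It is therefore constant on each $\omega$-limit set. If countably many such sets cover $K$, then $\phi(K)$ is countable.

Integrating $\phi\circ\varphi_t\leq\phi$ against invariant measures shows that $\phi\circ\varphi_t=\phi$ on $K$. If $K=M$, then $\tau\phi=0$ a.e. This forces $D\phi=0$ a.e., and $\phi$ takes finitely many values.

For general fields we use a theorem on the Mather quotient. On a component of $M$, the Hamiltonian $\frac12|p|^2+\langle p,\tau\rangle$ has critical value $0$. Its Peierls barrier is
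\[
\mathsf{h}(x,y)=\liminf_{t\to\infty}\ \inf\Big\{\frac12\int_0^t|\dot\xi-\tau(\xi)|^2ds:\ \xi(0)=x,\ \xi(t)=y\Big\}\geq0 .
\]
The Aubry set $\{x:\mathsf{h}(x,x)=0\}$ is closed and contains the recurrent points of the flow. By Poincar\'e recurrence, it contains the part of $K$ in this component. Theorem 1.1 of \citet{FFR} states that, for a smooth Tonelli Hamiltonian on a manifold of dimension at most three, the Aubry set has zero one-dimensional Hausdorff measure for the semi-distance $\mathsf{h}(x,y)+\mathsf{h}(y,x)$. Our $\phi$ is a critical subsolution, so $\phi(y)-\phi(x)\leq\mathsf{h}(x,y)$; see Section 2 of that paper. Thus $\phi$ is $1$-Lipschitz for the semi-distance, and $\phi(K)$ is null when $\dim M\leq3$. We collect these three cases.

\begin{theorem}\label{T3}
Under A1, each of the following conditions implies A2, and hence implies \eqref{main} when $r\equiv1$:
\begin{enumerate}
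\item[(i)] $d\leq4$;
\item[(ii)] $K=M$, as happens when $\tau$ is divergence-free;
\item[(iii)] $K$ is covered by countably many $\omega$-limit sets.
\end{enumerate}
\end{theorem}

We do not know whether A2 can be removed from Theorem \ref{T2} when $d\geq5$.

It remains to find the limit of $\lambda(\eps)$. If the flow has a unique invariant probability measure $\nu$, then $K$ is the support of $\nu$. This is the $\omega$-limit set of $\nu$-almost every point, so (iii) applies. Moreover, $V^{(t)}\to\int Vd\nu$ uniformly. Taking $w$ from \eqref{cob} with $b=V$ gives $\cH w=V^{(t)}+O(\eps)$, and \eqref{minmax} shows that $\lambda(\eps)\to\int Vd\nu$.

Suppose next that the chain recurrent set of $\tau$ is hyperbolic. By the spectral decomposition theorem, it is a finite union of transitive basic sets, so (iii) applies again. For such a flow on a compact manifold, \citet{Kifer} proved that the principal eigenvalue of $\frac\eps2\Delta_M+\tau+V$ converges, as $\eps\to0$, to the pressure
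\begin{equation}\label{pressure}
\sup_\nu\Big[\int V\,d\nu+\operatorname{Ent}(\nu)-\operatorname{Lyap}^+(\nu)\Big].
\end{equation}
Here $\nu$ ranges over the ergodic invariant probability measures, $\operatorname{Ent}(\nu)$ is the entropy of $\varphi_1$, and $\operatorname{Lyap}^+(\nu)$ is the sum of the positive Lyapunov exponents, counted with multiplicity. Theorem \ref{T2} now gives the far-tail mean in both settings.

\begin{theorem}\label{T4}
Suppose that A1 holds and $r\equiv1$. If the chain recurrent set of $\tau$ is hyperbolic, let $\alpha_\infty$ be the pressure \eqref{pressure}. If the flow of $\tau$ has a unique invariant probability measure $\nu$, let $\alpha_\infty=\int Vd\nu$. In either case, as $\theta,y\to\infty$,
\[
\psi(\theta)=\frac{\theta^2}2+\alpha_\infty\theta+o(\theta),\qquad I(y)=\frac{(y-\alpha_\infty)^2}2+o(y).
\]
\end{theorem}

When $d=3$, the Morse--Smale fields on $M$ are open and dense \citep{Peix}, and Theorem \ref{T4} applies to them. The supremum in \eqref{pressure} is then a maximum over finitely many zeros and closed orbits, with no entropy term.

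The formula has a simple interpretation. A path that gains local time at a high rate $y$ is carried along the boundary with velocity close to $y\tau$. It can no longer remain at an arbitrary point of greatest curvature. It has to follow the flow, and it pays for staying near an unstable orbit.

\section{Two-dimensional Reflecting Diffusions}

Let $d=2$ and $r\equiv1$. Suppose that $M$ is connected and that $\tau$ has no zeros. The flow then has a single closed orbit, whose invariant probability measure $\nu$ is proportional to $ds/|\tau|$. In this case the expansion can be continued to all orders.

On the collar, define recursively
\[
W_0=f-\cL\rho,\qquad W_j=\cL u_{j-1}+\frac12\sum_{i+k=j-1}\langle\nabla u_i,\nabla u_k\rangle\quad(j\geq1),\qquad c_j=\int_MW_j\,d\nu,
\]
where $u_j$ solves
\[
\tau u_j=c_j-W_j\ \text{ on }M,\qquad \partial_\rho u_j=W_j-c_j\ \text{ on the collar}.
\]
The choice of $c_j$ makes the first equation solvable, and the second determines $u_j$ from its boundary values. For fixed $n$, put
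\[
F=-\theta\rho+\sum_{j=0}^n\theta^{-j}u_j,\qquad \psi_n=\frac{\theta^2}2+\sum_{j=0}^nc_j\theta^{1-j}.
\]
Then $\gamma F+\theta=0$, and \eqref{tilt} gives $\cQ F=\psi_n+O(\theta^{-n})$ on the collar. Choose $c_\pm=\psi_n\pm C\theta^{-n}$ so that $\pm(\cQ F-c_\pm)\leq-\theta^{-n}$, and set
\[
h_\pm=\chi(\rho/\rho_0)e^F\pm e^{-\theta\rho_0/4}\xi,\qquad \xi=1-\chi(8\rho/\rho_0).
\]
Both functions satisfy the boundary condition in \eqref{eig}. Also, $h_+>0$ on $S$ and $h_->0$ on $M$. For large $\theta$,
\[
\pm(\cL+\theta f-c_\pm)h_\pm\leq-\theta^{-n}\chi(\rho/\rho_0)e^F+C\theta e^{-\theta\rho_0/2}+e^{-\theta\rho_0/4}\Big(C-\frac{\theta^2}4\xi\Big).
\]
The right side is negative. Where $\rho\leq\rho_0/8$ the first term dominates, and elsewhere $\xi=1$ and the last term outweighs the middle one. By \eqref{super} and \eqref{sub}, $c_-\leq\psi(\theta)\leq c_+$, which is the following statement.

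\begin{theorem}\label{T5}
Suppose that A1 holds, $d=2$, $r\equiv1$, $M$ is connected, and $\tau$ has no zeros. Then, for every $n\geq0$,
\[
\psi(\theta)=\frac{\theta^2}2+\sum_{j=0}^nc_j\theta^{1-j}+O(\theta^{-n})\quad\text{as }\theta\to\infty .
\]
\end{theorem}

In both examples below, $X$ is a standard planar Brownian motion, $f=0$, and the reflection makes a constant angle $\beta\in(0,\pi/2)$ with the normal. Thus $\tau=\tan\beta\,\partial_s$, where $s$ is counterclockwise arc length.

\begin{example}\textit{Local Time in a Simply Connected Domain:}
Let $r\equiv1$. The measure $\nu$ is normalized arc length, and the curvature has mean $\bar\kappa=2\pi/|\partial S|$. Since $W_0=\kappa/(2(1-\kappa\rho))$, we get $c_0=\bar\kappa/2$. On $M$,
\[
\partial_\rho u_0=\frac{\kappa-\bar\kappa}2,\qquad\partial_su_0=-\frac{\kappa-\bar\kappa}{2\tan\beta},\qquad\partial_\rho^2u_0=\frac{\kappa^2}2,
\]
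and $\cL=\frac12(\partial_\rho^2-\kappa\partial_\rho+\partial_s^2)$. Therefore
\[
W_1=\frac{\kappa\bar\kappa}4+\frac12\partial_s^2u_0+\frac{(\kappa-\bar\kappa)^2}{8\sin^2\beta}\quad\text{on }M,
\]
and Theorem \ref{T5} gives
\[
\psi(\theta)=\frac{\theta^2}2+\frac{\pi\theta}{|\partial S|}+\frac{\pi^2}{|\partial S|^2}+\frac1{8|\partial S|\sin^2\beta}\int_{\partial S}(\kappa-\bar\kappa)^2ds+O(\theta^{-1}).
\]
So $\alpha_\infty=\pi/|\partial S|$ at every nonzero angle, whereas $\alpha_\infty=\frac12\max\kappa$ at $\beta=0$. Unless $S$ is a disc, the far-tail mean is discontinuous at normal reflection.

The role of the disc is also reversed. Among smooth simply connected domains of given area, the disc minimizes $\max\kappa$ \citep{P15}, and hence minimizes $\alpha_\infty$ when $\beta=0$. For every $\beta\in(0,\pi/2)$, the isoperimetric inequality shows that it is the unique maximizer of $\alpha_\infty$.
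\end{example}

\begin{example}\textit{Rewards on Two Facing Walls:}
Let $S$ be the rectangle $[-3,3]\times[-H,H]$, with each corner rounded smoothly and convexly within distance $\min(1,H/2)$ of that corner. Let $r=r(x_1)\in[0,1]$ equal $1$ for $|x_1|\leq1$ and $0$ for $|x_1|\geq2$. Normal reflection would give $\eta_\infty=1$ for every $H$. Under oblique reflection, Theorem \ref{T1} gives $\cos\beta\leq\eta_\infty<1$.

Let $u$ be admissible, with $c=\max|\nabla u|$. Integrating $\gamma u\geq1$ over the two segments $[-1,1]\times\{\pm H\}$ gives
\[
4\leq4c+\tan\beta\,\big[u(1,-H)-u(1,H)+u(-1,H)-u(-1,-H)\big]\leq4c(1+H\tan\beta).
\]
Hence $\eta_\infty\geq1/(1+H\tan\beta)$, and $\eta_\infty\to1$ as $H\to0$.

Now let $H>1+3\tan\beta$. The line $x_1\sin\beta+x_2\cos\beta=0$ then meets $\partial S$ only on its vertical sides. Take $u=-\cos\beta\,|x_1\sin\beta+x_2\cos\beta|$, with the absolute value smoothed near zero so that its slope stays in $[-1,1]$. If $(n_1,n_2)$ is the inward unit normal, then $\gamma u=|n_2|\geq r$. Since $|\nabla u|\leq\cos\beta$, we conclude that $\eta_\infty=\cos\beta$.

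Under oblique reflection, then, the far-tail variance is not determined by the data near the support of $r$. When the walls are close, a path carried to the end of one rewarding segment can cross the interior at little cost and be carried back along the other.
\end{example}

\end{document}
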